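# The Price of Exact Group Fairness for Happiness Maximizing Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A happiness maximizing set (HMS) consists of $k$ tuples whose best score is close to that of the whole database under every nonnegative linear utility function. Its worst relative shortfall is its *regret*. Zheng et al. added bounds on the number of tuples taken from each of $C$ groups and found experimentally that these bounds usually cost little. This cannot hold for all data, because one group may simply have lower scores. It leaves open what quotas cost when no group is weak.

We show that if every group contains $k$ tuples with regret at most $\varepsilon$ against the whole $d$-dimensional database, then any quotas summing to $k$ can be met exactly with regret $O(\min\{C,\sqrt d\})\cdot\varepsilon$. This factor is optimal in the worst case over databases with at most $C$ groups and $d$ attributes. Without any assumption on the groups, we show that a lottery over size-$k$ sets of regret at most $\varepsilon$ that is fair in expectation can be replaced by one exactly fair set of regret $O(C\log 2C)\cdot\varepsilon$. Here a loss of $\Omega(C)$ is unavoidable when $d>C^2$. Given the group solutions or the lottery, our algorithms run in expected polynomial time. The hidden constants are absolute but large.

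## 1 Introduction

A decision maker who must shortlist $k$ tuples often does not know how their attributes will be weighted. Regret minimizing sets (RMS) [14], or equivalently happiness maximizing sets (HMS) [18], address this by asking for a shortlist that contains a nearly best tuple for every weighting.

When tuples are people, such a shortlist may exclude an entire group. Zheng, Ma, Ma, Wang and Wang [19] therefore introduced FairHMS, which bounds the number of tuples selected from each group. They solve it exactly in two dimensions for a constant number of groups. In higher dimensions their guarantee is bicriteria: it scales up both the size and the group bounds. Their experiments indicate that the *price of fairness* is usually low. They also note that their adaptations of existing HMS algorithms have no guarantee.

**Table 1: A database with two groups.**

| Tuple | Group | Attribute 1 | Attribute 2 |
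|---|---|---|---|
| $p_1$ | 1 | 1.00 | 0.10 |
| $p_2$ | 1 | 0.00 | 0.99 |
| $p_3$ | 2 | 0.99 | 0.10 |
| $p_4$ | 2 | 0.00 | 1.00 |

Table 1 shows how such an adaptation fails. Let $k=2$, with one seat per group. Either group alone gives a shortlist of regret $0.01$. Optimizing each group separately for its own seat returns $\{p_1,p_3\}$, whose regret is $0.9$, although the fair set $\{p_1,p_4\}$ has regret $0$.

Here the tuples of the two groups pair up, so a good mixture is easy to find. In general there is no pairing, because a tuple may be replaceable only by many tuples of another group together. We therefore ask:

> If each group could supply a good shortlist on its own, how good is the best shortlist that mixes them in prescribed proportions?

We answer this question up to a constant factor. In the worst case, the regret grows by $\Theta(\min\{C,\sqrt d\})$. Thus a constant number of groups costs a constant factor in every dimension. Likewise, a constant dimension costs a constant factor for any number of groups. Neither the size nor any quota is violated.

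The proofs also show how to make any HMS algorithm fair. Run it on each group with the *full* size $k$, and then merge the outputs. The result is within the above factor of the worst of those outputs, measured against the whole database.

The main difficulty is that there may be no spare seat at all. Our approach views the replacement of one tuple by a convex combination of others as a step of a random walk. Where the walk keeps returning, tuples can be exchanged locally. Where it does not, some tuples are redundant, and deleting them frees seats.

Our contributions are the following.

- If every group supplies a size-$k$ set of regret at most $\varepsilon$, we meet any quotas $k_1,\dots,k_C$ with regret $O(k/\max_c k_c)\cdot\varepsilon\le O(C)\cdot\varepsilon$. (Section 3)
- Under the same assumption, we also achieve regret $O(\sqrt d)\cdot\varepsilon$. A colorful approximation theorem for convex bodies follows. (Section 4)
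- For arbitrary databases, we turn fairness in expectation into exact fairness while losing a factor $O(C\log 2C)$ in regret, independently of $d$, $k$ and the database size. (Section 5)
- We construct databases with $d=C^2+1$ in which every group is nearly optimal on its own, yet equal representation multiplies the regret by $\Omega(C)$. (Section 6)

## 2 Preliminaries

This section defines the quantities that we compare and the tools shared by all three algorithms.

**Data and Scoring Model:** The database $\mathcal D$ is a finite collection of tuples in $\mathbb R^d_+$, with repetitions allowed. For a utility vector $u\in\mathbb R^d_+$, let $\omega(u)=\max_{p\in\mathcal D}\langle u,p\rangle$. We assume $\omega(u)>0$ for $u\neq0$. Running times refer to rational inputs.

**Regret:** The maximum regret ratio of $S\subseteq\mathcal D$ is one minus its minimum happiness ratio:
$$mrr(S)=1-\min_{u\in\mathbb R^d_+\setminus\{0\}}\frac{\max_{p\in S}\langle u,p\rangle}{\omega(u)}.$$
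We call $S$ an *$\varepsilon$-set* if $mrr(S)\le\varepsilon$. Regret is always measured against all of $\mathcal D$.

**Fairness Model:** As in [19], $\mathcal D$ is partitioned into groups $\mathcal D_1,\dots,\mathcal D_C$ with integer bounds $0\le l_c\le h_c\le|\mathcal D_c|$ and $\sum_c l_c\le k\le\sum_c h_c$. A set $S$ is *fair* if $|S|=k$ and $l_c\le|S\cap\mathcal D_c|\le h_c$ for all $c$. A set whose group counts $n_c$ satisfy
$$n_c\le h_c\ \text{ for all }c,\qquad \sum_c\max\{n_c,l_c\}\le k \tag{1}$$
can be padded to a fair set, and padding never increases regret.

**Problem Formulation:** A *lottery* is a probability distribution over size-$k$ sets. It is *fair in expectation* if its expected count in each group $c$ lies in $[l_c,h_c]$.

**Definition 2.1.** We consider the smallest $\varepsilon$ for which each of the following exists:

- $\varepsilon_{\rm all}$: an $\varepsilon$-set of size $k$;
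- $\varepsilon_{\rm fair}$: a fair $\varepsilon$-set;
- $\varepsilon_{\rm lot}$: a lottery over $\varepsilon$-sets that is fair in expectation;
- $\varepsilon_{\rm grp}$: an $\varepsilon$-set of size $k$ inside every group (defined when all $|\mathcal D_c|\ge k$).

Clearly $\varepsilon_{\rm all}\le\varepsilon_{\rm lot}\le\varepsilon_{\rm fair}$. Also $\varepsilon_{\rm lot}\le\varepsilon_{\rm grp}$: if $k_1,\dots,k_C$ are the counts of a fair set, use the solution of group $c$ with probability $k_c/k$.

The price of fairness $\varepsilon_{\rm fair}/\varepsilon_{\rm all}$ is the product of two factors. The first, $\varepsilon_{\rm grp}/\varepsilon_{\rm all}$, measures the disparity in the data and can be arbitrarily large. The second, $\varepsilon_{\rm fair}/\varepsilon_{\rm grp}$, is the cost of mixing the groups, whose worst case we determine. We assume $0<\varepsilon\le1$ throughout. The bounds for $\varepsilon=0$ follow by taking limits.

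**Example 2.2.** It is essential that utility vectors can be mixed. Index $k^2$ attributes by the cells of a $k\times k$ grid. Let one group consist of the row indicators and the other of the column indicators. If only the coordinate utilities are allowed, each group has regret $0$, while every size-$k$ set that uses both groups has regret $1$. Our bounds therefore cannot follow from submodularity alone.

**Coverage:** Fix $\varepsilon$ and a parameter $t\ge2$, to be chosen by each algorithm. Put $\eta=(t-1)\varepsilon$ and $\gamma=1-1/t$. Let $\mathcal L$ be the set of functions
$$s(p)=b-\langle u,p\rangle,\qquad u\in\mathbb R^d_+,\quad b\ge(1+\eta)\,\omega(u).$$
It is a polyhedral cone in the $d+1$ parameters $(b,u)$. It contains the constant $1$, and its members are nonnegative on $\mathcal D$. The *coverage* of a tuple $v$ by a set $T$ is the value of a linear program:
$$\theta(v,T)=\min\{s(v): s\in\mathcal L,\ s(w)\ge1\text{ for all }w\in T\}. \tag{2}$$
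We write $\theta(v,w)$ for $\theta(v,\{w\})$. Note that $0\le\theta\le1$, that $\theta(v,\emptyset)=0$, and that $\theta(v,T)=1$ for $v\in T$.

A *certificate* for $v$ is a nonnegative weighting $a$ of tuples such that $s(v)\ge\sum_w a(w)s(w)$ for all $s\in\mathcal L$. Its total weight is at most $1$. We write $a(T)=\sum_{w\in T}a(w)$. Certificates for $v$ remain certificates under averaging, under decreasing weights, and under replacing each $w$ by a certificate for $w$.

A *valid walk* is a Markov chain on tuples, or labeled copies of tuples, in which the transition row of each state is a certificate for that state. The missing weight in a row is the probability that the walk dies.

**Lemma 2.3.** *Coverage has the following properties.*

- *(a) $\theta(v,\cdot)$ is monotone and subadditive.*
- *(b) If $\theta(w,T)\ge\beta$ for all $w\in U$, then $\theta(v,T)\ge\beta\,\theta(v,U)$.*
- *(c) If $a$ is a certificate for $v$, then $\theta(v,T)\ge\sum_w a(w)\theta(w,T)\ge a(T)$.*
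- *(d) A valid walk started at $v$ visits $T$ with probability at most $\theta(v,T)$.*
- *(e) If $S$ is an $\varepsilon$-set, every tuple has a certificate of total weight $\gamma$ supported on $S$, computable in polynomial time.*
- *(f) If $\theta(v,T)\ge\beta>0$ for all $v$ in some $\varepsilon$-set, then $mrr(T)\le t\varepsilon/\beta$.*

Given $\varepsilon$-sets $S_1,S_2,\dots$, we write $P_i(v,\cdot)$ for a fixed certificate for $v$ on $S_i$ as in (e).

The next lemma is a weighted form of the quasi-kernel theorem of Chvátal and Lovász [6].

**Lemma 2.4.** *For any set $U$ and $\beta\in(0,1)$, one can compute in polynomial time a set $Q\subseteq U$ such that $\theta(v,Q)\ge\beta^2$ for all $v\in U$, and $\theta(v,Q\setminus\{v\})<2\beta$ for all $v\in Q$.*

All lemmas are proved in Appendix A.

## 3 Merging Independently of the Dimension

In Sections 3 and 4, the input is an $\varepsilon$-set $S_c\subseteq\mathcal D_c$ of size $k$ for every $c$, together with nonnegative integer quotas $k_c$ summing to $k$. There are $k$ *seats*, of which $k_c$ belong to group $c$ and may hold a tuple of $S_c$. Empty seats and repeated tuples are harmless, since we can pad from $S_c$ at the end.

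### 3.1 Reduction to Two Groups

Assume that $k_1$ is the largest quota. Put $\rho=k/k_1\le C$, $t=192\rho$ and $A=S_1$. Join $a\in A$ to a seat of group $c$ if some $w\in S_c$ has $\theta(a,w)\ge1/2$, and call such a $w$ a *witness*. Every $a$ is joined to all seats of group 1.

Let $\Gamma(Y)$ be the set of seats adjacent to $Y\subseteq A$. Choose $Y$ to maximize $|Y|-|\Gamma(Y)|$, taking $Y=\emptyset$ if the maximum is zero. By maximality, every $Z\subseteq A\setminus Y$ has at least $|Z|$ neighbors outside $\Gamma(Y)$. Hall's theorem therefore matches $A\setminus Y$ to seats outside $\Gamma(Y)$.

Suppose $Y\neq\emptyset$. The seats of group 1 lie in $\Gamma(Y)$, so they are all still free. Since $|\Gamma(Y)|<|Y|\le k$, some group $c\ne1$ has no witness for any member of $Y$. The following lemma uses this one group to show that $Y$ is highly redundant.

**Lemma 3.1.** *Let $\rho\ge1$ and $t=192\rho$. Let $A,B$ be disjoint $\varepsilon$-sets of size $k$. Suppose that $Y\subseteq A$ satisfies $\theta(y,w)<1/2$ for all $y\in Y$ and $w\in B$. Then one can compute in polynomial time a set $Y'\subseteq Y$ with $|Y'|\le k/\rho$ such that*
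$$\theta\big(y,\ Y'\cup(A\setminus Y)\big)\ge1/1536\qquad\text{for all }y\in Y.$$

### 3.2 The MatchMerge Algorithm

> **Algorithm 1: MatchMerge**
> 1. Compute $Y$ and the matching of $A\setminus Y$ described above.
> 2. For each $a\in A\setminus Y$, put a witness for $a$ in its matched seat.
> 3. If $Y\ne\emptyset$, apply Lemma 3.1 with $B=S_c$ for a group $c$ that has no witness for $Y$. Put $Y'$ in the seats of group 1.
> 4. Pad the seated tuples and return the resulting set $T$.

**Theorem 3.2.** *Given an $\varepsilon$-set of size $k$ in every group and quotas summing to $k$, MatchMerge returns a set $T$ with exactly $k_c$ tuples from group $c$ and*
$$mrr(T)\le 6\cdot10^5\cdot\frac{k}{\max_c k_c}\cdot\varepsilon .$$
*In particular, $\varepsilon_{\rm fair}=O(C)\cdot\varepsilon_{\rm grp}$.*

*Proof.* We have $|Y'|\le k/\rho=k_1$, so Step 3 fits. Each tuple of $Y'\cup(A\setminus Y)$ has coverage at least $1/2$ by $T$. Lemmas 3.1 and 2.3(b) give $\theta(a,T)\ge1/3072$ for all $a\in A$. Lemma 2.3(f) then gives $mrr(T)\le3072\cdot192\,\rho\varepsilon$. ∎

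**Complexity Analysis:** The algorithm solves polynomially many linear programs and linear systems. One maximum matching computation yields both $Y$ and the matching. Hence it is deterministic and polynomial in the input size, including $d$ and $C$.

## 4 Merging Independently of the Number of Groups

When all quotas are small, no single group can take the unmatched tuples. We cover them instead by one shared random sample. In this section $t=32$ and $A=S_1$.

### 4.1 Spare Seats and Small Samples

The first lemma says that the number of tuples without a close partner is at most proportional to the number of seats that can be freed.

**Lemma 4.1.** *One can compute in polynomial time an integer $r\ge0$, a set $A'\subseteq A$ of size $k-r$, and for every $c$ a pairing between $A$ and $S_c$ with at least $k-64r$ disjoint pairs, such that:*

- *(i) $\theta(a,A')\ge1/16$ for all $a\in A$;*
- *(ii) each pair $(a,w)\in A\times S_c$ has $P_c(a,w)>1/2$ and $\theta(w,a)>1/2$.*

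The second lemma says that $m\le d$ random tuples give coverage $\Omega(m/d)$. This is the only place where the dimension matters.

**Lemma 4.2.** *Let $w_1,\dots,w_m$ be independent random tuples with $\mathbb E\,s(w_j)\le2s(v)$ for all $j$ and all $s\in\mathcal L$. Put $M=\lceil2(d+1)/m\rceil$. Then*
$$\Pr\big[\theta(v,\{w_1,\dots,w_m\})<1/(32M)\big]\le2^{-m}.$$

### 4.2 The SampleMerge Algorithm

Apply Lemma 4.1. If $r=0$, assign the tuples of $A$ to distinct seats arbitrarily and put in each seat the partner from its group. Lemma 2.3(c,f) then bounds the regret by $64\varepsilon$. So assume $r\ge1$, and set
$$\kappa=8400,\qquad m=\max\{24,\lceil\sqrt d\rceil\},\qquad M=\Big\lceil\frac{2(d+1)}m\Big\rceil,\qquad\sigma=\frac1{130\cdot256\,\kappa m}.$$

A tuple $a\in A'$ *accepts* a seat of group $c$ if $P_c(a,w)\ge\sigma$ for some $w$, and *rejects* it otherwise. Let $Y$ consist of the tuples of $A'$ that reject more than $k/130$ seats, and let $Z=A'\setminus Y$. Let $F_c$ consist of the tuples of $S_c$ that are not paired with a member of $Z$. Each seat is rejected by at most $64r$ tuples, so
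$$|Y|\le 8320r\le\kappa r,\qquad |F_c|\le64r+r+|Y|\le\kappa r. \tag{3}$$
Finally, let $Y^*=\{a\in Y: P_c(a,F_c)\ge1/2\text{ for all }c\}$.

> **Algorithm 2: SampleMerge**
> 1. Fill the seats independently. A seat of group $c$ receives each $w\in F_c$ with probability $1/(16\kappa k)$ and otherwise stays empty. Let $R$ be the sample.
> 2. Say that $a\in Y^*$ *fails* if $\theta(a,R)<1/(32M)$. Reserve $m$ empty seats for each failed tuple. Restart if Steps 1 and 2 need more than $r/2$ seats.
> 3. For each failed $a$, fill its reserved seats independently, using the law $P_c(a,\cdot)/\gamma$ for a seat of group $c$. Redraw until they give $a$ coverage at least $1/(32M)$.
> 4. Match each $a\in Z$ to a distinct free seat that it accepts. Put a tuple $w$ with $P_c(a,w)\ge\sigma$ there, where $c$ is the seat's group.
> 5. Pad the seated tuples and return the resulting set $T$.

**Theorem 4.3.** *Given an $\varepsilon$-set of size $k$ in every group and quotas summing to $k$, SampleMerge returns in expected polynomial time a set $T$ with exactly $k_c$ tuples from group $c$ and $mrr(T)=O(\sqrt d)\cdot\varepsilon$. In particular, $\varepsilon_{\rm fair}=O(\sqrt d)\cdot\varepsilon_{\rm grp}$.*

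*Proof.* We first bound the probability that a fixed $a\in Y^*$ fails. If a seat of group $c$ that $a$ rejects receives $w$, mark the seat with probability $P_c(a,w)/\sigma<1$. The seats are marked independently, and the expected number of marks is at least
$$\frac k{130}\cdot\frac1{16\kappa k}\cdot\frac1{2\sigma}=8m.$$
By the Chernoff bound, fewer than $m$ seats are marked with probability at most $e^{-m}$.

Condition on the set of marked seats. Their tuples are independent, with laws $P_c(a,\cdot)/P_c(a,F_c)$ on $F_c$. Each such law satisfies $\mathbb E\,s\le2s(a)$. Lemma 4.2, applied to $m$ of them, shows that $a$ fails with total probability at most $2^{1-m}$.

By (3) and $m\ge24$, the expected number of seats needed in Steps 1 and 2 is at most
$$r/16+\kappa r\,m\,2^{1-m}\le r/8.$$
So a restart has probability at most $1/4$. Each attempt in Step 3 succeeds with probability at least $1/2$, again by Lemma 4.2.

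Next we check Hall's condition for Step 4. Let $\emptyset\ne Z'\subseteq Z$. If $|Z'|>64r$, every seat is accepted by a member of $Z'$, and at least $k-r/2\ge|Z|$ seats are free. Otherwise $|Z'|\le\min\{64r,k-r\}$. Any one member of $Z'$ accepts at least $129k/130-r/2$ free seats. This number is at least $k-r$ when $r\ge k/65$, and at least $64r$ when $r<k/65$. Hence the matching exists.

It remains to bound the regret. Tuples of $Z$ have coverage at least $\sigma$ by $T$, and tuples of $Y^*$ have coverage at least $1/(32M)$. If $a\in Y\setminus Y^*$, then $P_c(a,S_c\setminus F_c)\ge\gamma-1/2\ge1/4$ for some $c$. Every tuple of $S_c\setminus F_c$ is paired with a member of $Z$. Thus $\theta(a,Z)\ge1/8$, and so $\theta(a,T)\ge\sigma/8$. Lemmas 4.1(i) and 2.3(b,f) now give
$$mrr(T)\le32\cdot16\cdot\max\{8/\sigma,\,32M\}\cdot\varepsilon=O(\sqrt d)\cdot\varepsilon.\qquad∎$$

### 4.3 A Colorful Theorem for Convex Bodies

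**Corollary 4.4.** *Let $K\subseteq\mathbb R^d$ be a convex body with the origin in its interior, and let $0<\varepsilon<1$. Let $S_1,\dots,S_C$ be $k$-point sets with $(1-\varepsilon)K\subseteq\operatorname{conv}S_c\subseteq K$. For any nonnegative integers $k_c$ summing to $k$, one can choose $k_c$ points from each $S_c$ so that their joint convex hull contains $(1-\delta)K$, where $\delta=O(\min\{C,\sqrt d\})\cdot\varepsilon$, provided that $\delta<1$.*

*Proof.* Let $\mathcal D$ be the disjoint union of the $S_c$, and let $u$ range over all of $\mathbb R^d$ in the definitions of $mrr$ and $\mathcal L$. We still have $\omega(u)>0$ for $u\ne0$. The convex combination needed for Lemma 2.3(e) exists because $(1-\varepsilon)v\in\operatorname{conv}S_c$. No other step uses the signs of the coordinates. Theorems 3.2 and 4.3 therefore give a selection $T$ and $\delta'=O(\min\{C,\sqrt d\})\cdot\varepsilon$ with
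$$\operatorname{conv}T\supseteq(1-\delta')\operatorname{conv}\mathcal D\supseteq(1-\delta'-\varepsilon)K.\qquad∎$$

## 5 Rounding Lotteries on Arbitrary Databases

We now drop the assumption that each group has a good solution. The input is a list of size-$k$ $\varepsilon$-sets $S_1,\dots,S_N$ of arbitrary composition, with probabilities $\lambda_i$ such that
$$x_c:=\sum_i\lambda_i|S_i\cap\mathcal D_c|\in[l_c,h_c].$$
The count vectors lie in an affine space of dimension $C-1$. By Carathéodory's theorem we may assume that $N\le C$ and $\lambda_1\ge1/C$.

Let $V$ be the disjoint union of labeled copies of the $S_i$, and let $V_c$ be its part in group $c$. Give each $w\in S_i$ the mass $\lambda(w)=\lambda_i$, so that $\lambda(V_c)=x_c$. Set
$$m=\lceil512\ln(4C^2)\rceil,\qquad t=8m,\qquad\sigma=1/(48C).$$

### 5.1 Traps and Transient Tuples

Call $v\in V$ a *trap* if
$$\sum_wP_i(v,w)\,\theta(w,v)\ge15/16\qquad\text{for every }i.$$
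Traps play the role that center-capturing vertices play for asymmetric $k$-center [15]. Let $X$ be the set of traps, and let $W=\{w\in V:\theta(w,X)<1/2\}$. Obtain $Q\subseteq X$ from Lemma 2.4 with $\beta=1/32$.

Each member of $Q$ has a private supply of replacements. A tuple far from all traps instead has a certificate that is spread thinly.

**Lemma 5.1.** *There are pairwise disjoint sets $Z_{v,i}\subseteq S_i\setminus W$, for $v\in Q$ and $i\in[N]$, such that $P_i(v,Z_{v,i})\ge1/2$.*

**Lemma 5.2.** *If $\theta(v,V\setminus W)<1/4$, then $v$ has a certificate $a_v$ supported on $W$ such that $a_v(w)\le16/(Nm)$ for all $w$, and $a_v(S_i)\ge1/(2N)$ for all $i$.*

Both constructions take polynomial time.

We also use *swap rounding*, due to Chekuri, Vondrák and Zenklusen [5]. Given a point $z$ in the independence polytope of a matroid, it samples in polynomial time an independent set $I$ with $\Pr[e\in I]=z_e$. Moreover, for any weights $a(e)\in[0,\alpha]$ and any $0\le\mu\le\mathbb E\,a(I)$,
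$$\Pr[a(I)\le\mu/2]\le e^{-\mu/(8\alpha)}. \tag{4}$$

### 5.2 The LotRound Algorithm

For $v\in Q$ and $i\in[N]$ we define an *option* $O_{v,i}$. If some $w\in Z_{v,i}$ has $P_i(v,w)\ge\sigma$, choose one, put $O_{v,i}=\{w\}$, and call the option *single*. Otherwise put $O_{v,i}=Z_{v,i}$ and call it *spread*. Consider the polytope
$$y\ge0,\qquad\sum_iy_{v,i}=1\ \ (v\in Q),\qquad\sum_{v,i}y_{v,i}\,|O_{v,i}\cap V_c|\le\lambda(V_c\setminus W)\ \ (c\in[C]).$$
It contains the point $y_{v,i}=\lambda_i$ by Lemma 5.1.

As in [13], take a vertex $y$. It has at most $|Q|+C$ positive entries. Hence at most $C$ traps have more than one positive entry, and at most $2C$ entries lie strictly between $0$ and $1$.

A *request* is a nonnegative weighting of tuples with total mass at most $1$. It is *served* by choosing any one tuple in its support. We create four kinds of requests.

1. If $v\in Q$ has a spread option with $y_{v,i}\ge1/(8C)$, fix one such $i$. Following Shmoys and Tardos [16], sort $O_{v,i}$ by nonincreasing $P_i(v,\cdot)$ and lay its tuples out from $0$ as consecutive intervals of length $y_{v,i}$. Each fully covered interval $[j-1,j]$, with $j$ an integer, becomes a request whose masses are the overlap lengths.
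2. Every other $v\in Q$ gets one request, with mass $y_{v,i}$ on the tuple of each of its single options.
3. Every $w\in W$ gets a request with mass $\lambda(w)/2$ on $w$.
4. Every group $c$ gets $\lfloor\lambda(V_c\cap W)/2\rfloor$ *reserve* requests, each with mass $1$ on an arbitrary tuple of that group.

The total mass placed on group $c$ is at most $x_c$.

Call a set of requests *independent* if it can be served so that the group counts, with multiplicity, satisfy (1). This is a flow condition. Each request supplies one unit and has arcs to the groups in its support. Group $c$ has an arc of capacity $l_c$ to the sink, and an arc of capacity $h_c-l_c$ to a common extra node. That node has an arc of capacity $k-\sum_cl_c$ to the sink.

The routable sets of requests form a matroid (a gammoid), whose rank function is the maximum flow value. The masses define a feasible fractional flow, because $l_c\le x_c\le h_c$ and $\sum_cx_c=k$. So the vector of total request masses lies in the independence polytope.

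> **Algorithm 3: LotRound**
> 1. Apply swap rounding to the request masses, and serve the resulting independent set $I$ subject to (1). Let $R\subseteq W$ be the tuples that serve requests of kind 3.
> 2. Say that $v\in S_1$ *fails* if $\theta(v,V\setminus W)<1/4$ and $a_v(R)<1/(8N)$.
> 3. Restart if $I$ omits a request of kind 2, or if some group has more failed tuples than reserve requests.
> 4. Put the failed tuples in the places taken by the reserve requests of their groups. Pad and return the resulting set $T$.

**Theorem 5.3.** *For any database, given an explicitly listed lottery over size-$k$ $\varepsilon$-sets that is fair in expectation, LotRound returns in expected polynomial time a fair set of regret $O(C\log2C)\cdot\varepsilon$. Consequently,*
$$\varepsilon_{\rm lot}\le\varepsilon_{\rm fair}\le O(C\log2C)\cdot\varepsilon_{\rm lot}.$$

*Proof.* Requests of kinds 1 and 4 have mass $1$, so they always belong to $I$. The mass missing from the requests of kind 2 comes from at most $2C$ entries of $y$, each below $1/(8C)$. Thus $I$ omits such a request with probability at most $1/4$.

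Let $v\in S_1$ satisfy $\theta(v,V\setminus W)<1/4$, which implies $v\in W$. By Lemma 5.2,
$$\mathbb E\,a_v(R)=\sum_i\frac{\lambda_i}2\,a_v(S_i)\ge\frac1{4N}.$$
By (4), $v$ fails with probability at most $e^{-m/512}\le1/(4C^2)$. Since $\lambda_1\ge1/C$, the expected number of failures in group $c$ is at most $\lambda(V_c\cap W)/(4C)$. By Markov's inequality and integrality, this number exceeds the reserve with probability at most $1/(2C)$. An attempt therefore succeeds with probability at least $1/4$. Step 4 preserves (1), so $T$ is fair.

We claim that $\theta(v,T)\ge\sigma$ for every $v\in Q$. This is immediate if $v$ has a request of kind 2. For kind 1, let $f$ be the step function that equals $P_i(v,w)$ on the interval of $w$ and is zero beyond the last interval. It is nonincreasing, it is below $\sigma$, and $\int_0^\infty f\ge y_{v,i}/2\ge3\sigma$.

The tuple serving $[j-1,j]$ has weight at least $\int_j^{j+1}f$. These weights therefore sum to at least $\int_1^\infty f\ge2\sigma$. Each tuple belongs to at most two of the requests, so the distinct chosen tuples have total weight at least $\sigma$. Lemma 2.3(c) proves the claim.

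Now apply Lemma 2.3(b) three times. The coverage by $T$ is at least $\sigma/1024$ on $X$, and at least $\sigma/2048$ on $V\setminus W$. It is at least $\sigma/8192$ for every $v$ with $\theta(v,V\setminus W)\ge1/4$. Every other $v\in S_1$ either lies in $T$ or has $\theta(v,T)\ge a_v(R)\ge1/(8C)$. Lemma 2.3(f) gives $mrr(T)\le8192\,t\varepsilon/\sigma=O(C\log2C)\cdot\varepsilon$. ∎

## 6 A Matching Lower Bound

Mixing can be costly even when the groups are identical up to a permutation of the attributes.

**Theorem 6.1.** *For every integer $g\ge3$ and every $0<\varepsilon\le1/(2g^2)$, there is a database with $g$ groups, $d=g^2+1$, $k=2g$ and $l_c=h_c=2$ such that*
$$\varepsilon/2\le\varepsilon_{\rm all}\le\varepsilon_{\rm lot}\le\varepsilon_{\rm grp}\le\varepsilon\qquad\text{and}\qquad\varepsilon_{\rm fair}\ge g\varepsilon/4.$$

*Proof.* Use the coordinate vectors $e_0$ and $e_{c,j}$ for $c,j\in[g]$. Let $E_c=\sum_je_{c,j}$ and $E=\sum_cE_c$, and define
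$$w_{c,j}=e_0+E-e_{c,j},\qquad z_c=(1-g\varepsilon)e_0+E+E_c.$$
Group $c$ consists of $w_{c,1},\dots,w_{c,g}$ and its own copies of $z_1,\dots,z_g$. For a utility vector $u$, write $U_c=\sum_ju_{c,j}$ and $U=\sum_cU_c$. Then
$$\langle u,w_{c,j}\rangle=u_0+U-u_{c,j},\qquad\langle u,z_c\rangle=u_0+U+U_c-g\varepsilon u_0.$$

We first show that each group is an $\varepsilon$-set. If $U_c\ge g\varepsilon u_0$ for some $c$, the best score is attained by a $z$-tuple, and every group has a copy of it. Otherwise $\omega(u)\le u_0+U$, and each group $c$ contains a tuple of score at least $u_0+U-U_c/g\ge(1-\varepsilon)(u_0+U)$.

Now let $T$ have size $2g$ and contain at most $i$ of the $w$-tuples of each group. Put $\alpha=g\varepsilon/(i+1)$ and $u_0=1$. Let $u_{c,j}=\alpha$ if $w_{c,j}\in T$, and $u_{c,j}=0$ otherwise. Every tuple of $T$ scores at most $1+U-\alpha$. Since $g^2>2g$, some $w$-tuple lies outside $T$, and it scores $1+U$. Hence
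$$mrr(T)\ge\alpha/(1+U). \tag{5}$$

If $T$ is fair, take $i=2$. Then $U\le2g\alpha\le1/3$, and (5) gives $mrr(T)\ge g\varepsilon/4$.

Finally, consider any $T$ of size $2g$. If it has no copy of some $z_c$, the utility $u=E_c$ gives regret at least $1/2$. Otherwise $T$ has at most $g$ of the $w$-tuples in total. Taking $i=g$ gives $\alpha\ge3\varepsilon/4$ and $U\le1/6$, so (5) yields $mrr(T)\ge\varepsilon/2$. ∎

**Corollary 6.2.** *Let $d\ge2$. Over all instances with at most $C$ groups, at most $d$ attributes and $\varepsilon_{\rm grp}>0$,*
$$\sup\ \frac{\varepsilon_{\rm fair}}{\varepsilon_{\rm grp}}=\Theta\big(\min\{C,\sqrt d\}\big).$$
*The same bound holds for the price of fairness $\varepsilon_{\rm fair}/\varepsilon_{\rm all}$ over those instances that also satisfy $\varepsilon_{\rm grp}\le2\varepsilon_{\rm all}$.*

*Proof.* The upper bounds are Theorems 3.2 and 4.3. For the lower bounds, use Theorem 6.1 with $g=\min\{C,\lfloor\sqrt{d-1}\rfloor\}$. If $g<3$, an instance with one group, which has ratio $1$, suffices. ∎

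## 7 Related Work

**RMS, HMS and Fairness:** Nanongkai et al. [14] introduced RMS. Xie et al. [17] attain the optimal worst-case regret $O(k^{-2/(d-1)})$ for fixed $d$, and Agarwal et al. [2] give approximations that enlarge the output. The closest work to ours is [19], which builds on the fairness matroid of El Halabi et al. [9]. These results do not bound the regret of an exactly fair set by a multiple of the regret that the groups achieve separately, and we know of no earlier bound of this kind. Bertsimas, Farias and Trichakis [4] study the price of fairness in resource allocation, where the objective is different.

**Colorful Convexity:** Bárány's colorful Carathéodory theorem [3] captures one point using one representative from each of $d+1$ classes. Its dimension-free version [1] also concerns one point, with error measured against the diameter. De Loera et al. [8] approximate a whole body using about $d$ classes for every vertex of an approximating polytope. Colorful Steinitz theorems [8, 12] use $2d$ classes and retain a ball whose radius depends on $d$. These results allow classes of any size. Corollary 4.4 assumes classes of $k$ points, and in return selects only $k$ points, with an error proportional to the original one.

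**Techniques:** Coverage is an instance of the reduced function of potential theory. For single tuples it is closely related to the Funk distance [11]. The proof of Lemma 4.2 uses the basis-counting argument from random sampling for linear programs and from sample compression [7, 10]. The other borrowed tools [5, 6, 13, 15, 16] are credited where they are used.

## 8 Conclusion

When every group has a good shortlist of its own, exact quotas multiply the regret by $\Theta(\min\{C,\sqrt d\})$ in the worst case. For arbitrary databases of unrestricted dimension, the worst-case gap between exact fairness and fairness in expectation lies between $\Omega(C)$ and $O(C\log2C)$. Removing this logarithm remains open.

Our algorithms take good sets as input and do not solve the unconstrained problem. Their constants are also far too large to explain the measurements in [19] numerically. It would be useful to find the best constant for two groups.

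## A Missing Proofs

### A.1 Proof of Lemma 2.3

(a) Enlarging $T$ adds constraints to (2). The sum of feasible functions for $T$ and $T'$ is feasible for $T\cup T'$.

(b) Assume $\beta>0$. If $s$ is feasible for $T$, then $s(w)\ge\theta(w,T)\ge\beta$ on $U$. So $s/\beta$ is feasible for $U$.

(c) For an optimal $s$ in (2), we have $s(v)\ge\sum_wa(w)s(w)\ge\sum_wa(w)\theta(w,T)$.

(d) By (c) and induction on $j$, the probability of visiting $T$ within $j$ steps is at most $\theta(v,T)$.

(e) There is a probability vector $\pi$ on $S$ with $\sum_w\pi(w)w\ge(1-\varepsilon)v$ coordinatewise. Otherwise, separating $(1-\varepsilon)v$ from $\operatorname{conv}S-\mathbb R^d_+$ would give a utility vector with regret above $\varepsilon$. A linear program finds $\pi$.

For $s=b-\langle u,\cdot\rangle\in\mathcal L$, we have $s(v)\ge\eta\,\omega(u)\ge(t-1)\varepsilon\langle u,v\rangle$. Therefore
$$\sum_w\pi(w)s(w)\le s(v)+\varepsilon\langle u,v\rangle\le\Big(1+\frac1{t-1}\Big)s(v)=\frac{s(v)}\gamma,$$
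and $\gamma\pi$ is a certificate.

(f) By (c) and (e), $\theta(p,T)\ge\gamma\beta$ for all $p\in\mathcal D$. Fix $u\ne0$ and a best tuple $p$ for it. Let $s=(1+\eta)\omega(u)-\langle u,\cdot\rangle$ and $\mu=\min_{w\in T}s(w)>0$. Since $s/\mu$ is feasible in (2), we get $\gamma\beta\le\eta\,\omega(u)/\mu$. The regret at $u$ is at most $\mu/\omega(u)\le\eta/(\gamma\beta)=t\varepsilon/\beta$. ∎

### A.2 Proof of Lemma 2.4

Scan $U$ in any order, and add $v$ to an initially empty set $Q_1$ whenever currently $\theta(v,Q_1)<\beta$. Then scan $Q_1$ in the reverse order, and add $v$ to an initially empty set $Q$ whenever currently $\theta(v,Q)<\beta$.

At the end, $\theta(v,Q_1)\ge\beta$ on $U$ and $\theta(v,Q)\ge\beta$ on $Q_1$. Lemma 2.3(b) gives the first claim. For $v\in Q$, the members of $Q$ before $v$ give it coverage below $\beta$ by the first scan. Those after $v$ give it coverage below $\beta$ by the second scan. Subadditivity gives the second claim. ∎

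### A.3 Proof of Lemma 3.1

Put $X=A\setminus Y$. Define a valid walk on $A\cup B$ using certificates of weight $\gamma$. It moves from $Y$ to $B$ and from $B$ to $A$, and the rows of $X$ are zero. Let $\operatorname{ret}(z)$ be the probability that the walk started at $z$ returns to $z$.

From $w\in B$, the walk can return only through some $y\in Y$. From there it visits $w$ with probability at most $\theta(y,w)<1/2$. Hence $\operatorname{ret}(w)\le1/2$ on $B$. Define
$$W=\{y\in Y:\operatorname{ret}(y)\le1/2\}\ \cup\ \{w\in B:\theta(w,y)\ge1/4\text{ for some }y\in Y\}.$$
Suppose that $y\in Y\setminus W$ steps into $W$ with probability $q$. By Lemma 2.3(d), $1/2<\operatorname{ret}(y)\le q+(1-q)/4$, so $q>1/3$.

Let $m=\lceil2\rho\rceil$ and $W_1=W$. For $j=1,\dots,m$, obtain $H_j\subseteq W_j$ from Lemma 2.4 with $\beta=1/4$, and put $W_{j+1}=W_j\setminus H_j$.

From a state of $H_j$, the walk visits another state of $H_j$ with probability below $1/2$. So from any start it visits at most two distinct states of $H_j$ in expectation. Each state of $W$ has return probability at most $1/2$. Thus the expected number of visits to $H_j$ is at most $4$.

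Fix $y\in Y$. If the walk from $y$ reaches $X$ with probability at least $1/2$, then $\theta(y,X)\ge1/2$, which suffices.

Otherwise it dies in $Y\cup B$ with probability at least $1/2$. Each visit to $Y\cup B$ is fatal with probability exactly $1/t$, so the expected number of such visits is at least $t/2$. The walk alternates and starts in $Y$, so at least half of these visits are to $Y$. Each visit to $Y$ is a visit to $W$, or is followed by one with probability above $1/3$. The expected number of visits to $W$ is therefore at least $t/12$. For every $j\le m$, the expected number of visits to $W_j$ is at least
$$t/12-4(m-1)\ge t/12-8\rho=t/24.$$
From any state, the expected number of visits to $Y\cup B$ is at most $t$. Hence the walk from $y$ reaches $W_j$ with probability at least $1/24$. Lemmas 2.3(b,d) and 2.4 give $\theta(y,H_j)\ge1/384$ for every $j$.

The sets $H_j$ are disjoint, so the smallest has at most $2k/m\le k/\rho$ elements. Form $Y'$ from it by replacing each $w\in B$ with a tuple $y'\in Y$ such that $\theta(w,y')\ge1/4$. This loses a factor of at most $4$ in coverage. ∎

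### A.4 Proof of Lemma 4.1

For $a,a'\in A$, let $G_c(a,a')=\sum_{w\in S_c}P_c(a,w)P_1(w,a')$. Each row of $G_c$ is a certificate of weight $\gamma^2\ge15/16$. Call $a$ *$c$-returning* if $G_c(a,a)>3/4$. Let $\nu$ be the maximum, over $c$, of the number of tuples of $A$ that are not $c$-returning. Put $r=\lceil\nu/32\rceil$.

*The pairings.* Fix $c$. The sets $B_a=\{w\in S_c:P_1(w,a)>1/2\}$ are pairwise disjoint. If $a$ is $c$-returning and $q=P_c(a,B_a)$, then $3/4<q+(1-q)/2$, so $q>1/2$.

These tuples thus give at least $k-\nu$ nonempty disjoint subsets of the $k$-element set $S_c$. At most $\nu$ of the subsets have two or more elements. So at least $k-2\nu\ge k-64r$ are singletons $B_a=\{w\}$, and the corresponding pairs $(a,w)$ satisfy (ii).

*The deletion.* If $\nu=0$, take $A'=A$. Otherwise choose a group $c$ attaining $\nu$. Distribute the $\nu$ tuples that are not $c$-returning among 16 classes, one at a time. Put each into the class with which it has the least total $G_c$-weight, counting both directions.

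The total weight of ordered pairs of distinct classmates is then at most $\nu/16$. So at least $\nu/2$ of the tuples send weight at most $1/8$ to their classmates, and some class contains $r$ of these. Delete those $r$ tuples from $A$ to obtain $A'$. Each deleted tuple $a$ satisfies
$$\theta(a,A')\ge G_c(a,A')\ge\frac{15}{16}-\frac34-\frac18=\frac1{16}.\qquad∎$$

### A.5 Proof of Lemma 4.2

Let $q$ be the probability in question. Take $M$ independent copies of the sample, giving $\ell=Mm\ge2(d+1)$ independent tuples $w_1,\dots,w_\ell$. With probability $q^M$, every copy gives coverage below $1/(32M)$. In that event their union gives coverage below $1/32$, by subadditivity.

For $J\subseteq[\ell]$, let $s_J$ be the unique optimal solution of (2) for $\{w_j:j\in J\}$ whose parameter vector has the least Euclidean norm. We claim that $s_{[\ell]}=s_J$ for some $J$ with $|J|\le d+1$.

To see this, consider the $\ell$ halfspaces $\{s:s(w_j)\ge1\}$. Consider also the convex set of all $s\in\mathcal L$ for which $(s(v),\|s\|)$ is lexicographically smaller than it is for $s_{[\ell]}$. These sets have no common point in $\mathbb R^{d+1}$. By Helly's theorem, at most $d+2$ of them already have none. They must include the last set, because $s_{[\ell]}$ lies in all the halfspaces. The remaining ones give $J$.

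Fix such an index set $J$ of size at most $d+1$, and condition on its tuples. If $s_J(v)<1/32$, Markov's inequality shows that each other tuple satisfies $s_J(w_j)\ge1$ with probability at most $1/16$. There are at least $\ell/2$ other tuples, and they are independent. A union bound over $J$ gives
$$q^M\le2^\ell\cdot16^{-\ell/2}=2^{-Mm}.\qquad∎$$

### A.6 Proof of Lemma 5.1

Let
$$Z_{v,i}=\{w\in S_i:\ \theta(w,v)\ge1/2\ \text{ and }\ \theta(w,Q\setminus\{v\})<1/2\}.$$
By monotonicity, these sets are pairwise disjoint and avoid $W$.

Since $v$ is a trap, $P_i(v,\cdot)$ puts weight at most $1/8$ on tuples with $\theta(w,v)<1/2$. Since $\theta(v,Q\setminus\{v\})<1/16$, Lemma 2.3(c) shows that it puts weight at most $1/8$ on tuples with $\theta(w,Q\setminus\{v\})\ge1/2$. Hence $P_i(v,Z_{v,i})\ge\gamma-1/4\ge1/2$. ∎

### A.7 Proof of Lemma 5.2

Fix $i$. No $w\in S_i\cap W$ is a trap, so each has an index $j=j(w)$ with $\sum_zP_j(w,z)\theta(z,w)<15/16$. Define a valid walk on $S_i$ whose row at such a $w$ is $\sum_zP_j(w,z)P_i(z,\cdot)$, and whose other rows are zero.

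By Lemma 2.3(c,d), the return probability of $w\in S_i\cap W$ is at most $\sum_zP_j(w,z)\theta(z,w)<15/16$. So $w$ is visited at most 16 times in expectation, from any start.

Start the walk from the weighting $P_i(v,\cdot)$, and let $\mu_h$ be its subprobability distribution at time $h$, for $0\le h<m$. Each $\mu_h$ is a certificate for $v$. The probability of dying at the start or inside $W$ by time $h$ is at most $(2h+1)/t\le1/4$. The probability of ever visiting $S_i\setminus W$ is at most $\theta(v,V\setminus W)<1/4$. Thus $\mu_h(W)\ge1/2$.

Restrict $\frac1m\sum_{h<m}\mu_h$ to $W$. The result is a certificate for $v$ on $S_i\cap W$, with total weight at least $1/2$ and individual weights at most $16/m$. Averaging these certificates uniformly over $i\in[N]$ gives $a_v$. ∎
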